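\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{A Short Achievability Proof for Private Read Update Write With Heterogeneous Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit private read update write (PRUW) over non-colluding databases of unequal capacities. Vithana and Ulukus showed that, for long submodels over a large enough field, a mixture of MDS codes fills every database and attains an explicit communication cost, provided that each code in the mixture has enough redundancy for private reading and writing. We give a short, self-contained proof of this theorem. The capacities are wound around a circle as consecutive arcs, and each point of the circle is served by the databases that cover it. This places all the codes at once, so there is no need to divide each capacity among the codes or to solve a filling problem for each code. Each case of the cost formula then follows by checking two averages.
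\end{abstract}

\section{Introduction}

In private read update write (PRUW) \cite{dropout,pruw}, a user fetches one of several submodels from a group of databases and then adds an update to it. No single database may learn which submodel was chosen, what was added, or what the submodels contain. The problem arises in federated submodel learning, and its reading phase is a form of private information retrieval (PIR).

Vithana and Ulukus \cite[Thm.~1]{source} obtained an achievable cost for databases with arbitrary capacities. Their argument, developed at length in \cite{journal}, is the only earlier proof that we know. It starts from a PRUW scheme for a single MDS code and combines up to four codes in three steps. First, each capacity is split among the codes by two levels of piecewise linear formulas, which must be shown to satisfy a system of equalities and inequalities. Second, the weights of the codes are found by a constrained minimization. Third, a filling problem is solved for each code, using results on storage constrained PIR \cite{heteroPIR,utah}.

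In this paper, we replace these three steps by one placement lemma and a table. We describe a mixture by the share of \emph{codewords} that each code contributes, instead of the share of parameters. In these terms, a mixture whose code lengths are two consecutive integers fits the databases as soon as its mean dimension and mean length are right. It does not matter how dimensions are paired with lengths. The five cases of the cost formula for four codes are five such pairings.

The tools are known. The placement is McNaughton's wrap-around rule \cite{mcnaughton}, which is also Madow's systematic sampling \cite{madow}, and has been used in caching \cite{geographic} and gradient coding \cite{gradient}. Cyclic placements for equal capacities appear in \cite{utah,pruw}. The scheme for a single code is that of Jia and Jafar \cite{dropout} with the parameters of \cite{pruw,source}. We write it in terms of polynomial secret sharing \cite{shamir,packed}, as is done for private computation in \cite{lagrange}, so that its correctness reduces to two degree counts. Our contribution is the observation that a single wrap-around serves codes of different dimensions and lengths together, and yields the whole theorem. No outside result is used in the proof.

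\section{Problem Formulation}

The model is that of \cite{source}. There are $M$ submodels $W_1,\dotsc,W_M\in\mathbb{F}_q^L$ and $N$ non-colluding databases. The content of database $n$ at time $t$ must obey
\begin{align}\label{cap}
H(S_n^{[t]})\leq\mu(n)ML
\end{align}
in $q$-ary units, where $0<\mu(n)\leq1$. The database is \emph{full} if equality holds. At time $t$, a user with index $\theta^{[t]}$ sends a query $Q_n^{[t]}$ to database $n$ and receives an answer $A_n^{[t]}$. The user then computes an update $\Delta^{[t]}\in\mathbb{F}_q^L$ and uploads a message $U_n^{[t]}$. Write $P_n^{[t]}=(Q_n^{[1:t-1]},S_n^{[0:t-1]},U_n^{[1:t-1]})$ for the past of database $n$. The following must hold for all $n$ and $t$.

\emph{Privacy of the index and of the update:}
\begin{align}
I(\theta^{[t]};Q_n^{[t]},U_n^{[t]}\mid P_n^{[t]})&=0,\label{priv}\\
I(\Delta^{[t]};U_n^{[t]}\mid Q_n^{[t]},P_n^{[t]})&=0.
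\end{align}

\emph{Security of the submodels:}
\begin{align}\label{sec}
I(W_{1:M}^{[t]};S_n^{[t]})=0.
\end{align}

\emph{Correctness:} The queries and answers at time $t$ determine $W_{\theta^{[t]}}^{[t-1]}$. Writing adds $\Delta^{[t]}$ to this submodel and leaves the others unchanged.

The total cost is the number of symbols in $A_{1:N}^{[t]}$ and $U_{1:N}^{[t]}$, divided by $L$. As in \cite{source}, the queries are not charged; their size will not depend on $L$.

\section{Main Result}

Let $\{x\}=x-\lfloor x\rfloor$, and put
\begin{gather}
k=\frac{1}{\max_n\mu(n)},\qquad p=\sum_{n=1}^N\mu(n),\qquad r=kp,\\
a=\lfloor k\rfloor,\qquad b=\lfloor r\rfloor,\qquad s=ap.
\end{gather}
For integers $K\geq1$ and $R\geq K+3$, define
\begin{align}\label{CT}
C_T(K,R)=\begin{cases}
\frac{4R}{R-K-1}, & R-K\text{ odd},\\[2pt]
\frac{4R-2}{R-K-2}, & R-K\text{ even}.
\end{cases}
\end{align}
We set $C_T(K,R)=\infty$ for $R<K+3$, and omit terms of weight zero from all sums.

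\begin{table*}[t]
\caption{The five cases of $C_2$. The last two columns are used only in the proof, where $x=\kappa-a$ and $z=\kappa p-b$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|l|c|c|c||c|c|}
\hline
case & condition & $\alpha$ & $\beta$ & $\delta$ & $\kappa$ & $(\pi_1,\pi_2,\pi_3,\pi_4)$\\
\hline
1 & $b-a$ odd, $\{r\}\leq\{k\}$ & $\frac{a(1-\{k\})}{k}$ & $1$ & $1-\frac{\{r\}}{\{k\}}$ & $k$ & $(1-x,\ 0,\ x-z,\ z)$\\
\hline
2 & $b-a$ odd, $\{r\}>\{k\}$, $s>b$ & $\frac{a(1-\{k\})}{k}$ & $\frac{1-\{r\}}{1-\{k\}}$ & $0$ & $k$ & $(1-z,\ z-x,\ 0,\ x)$\\
\hline
3 & $b-a$ odd, $\{r\}>\{k\}$, $s\leq b$ & $\frac{a(p(a+1)-b-1)}{b-a}$ & $1$ & $0$ & $\frac{b-a}{p-1}$ & $(1-x,\ 0,\ 0,\ x)$\\
\hline
4 & $b-a$ even, $\{r\}+\{k\}<1$ & $\frac{a(1-\{k\})}{k}$ & $1-\frac{\{r\}}{1-\{k\}}$ & $1$ & $k$ & $(1-x-z,\ z,\ x,\ 0)$\\
\hline
5 & $b-a$ even, $\{r\}+\{k\}\geq1$ & $\frac{a(p(a+1)-b)}{a+b+1}$ & $0$ & $1$ & $\frac{a+b+1}{p+1}$ & $(0,\ 1-x,\ x,\ 0)$\\
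\hline
\end{tabular}
\end{table*}

\begin{theorem}[Vithana and Ulukus]\label{thm}
For arbitrary capacities $\mu(1),\dotsc,\mu(N)$, take $\alpha,\beta,\delta$ from Table~\ref{tab} and let
\begin{align}
C_1&=(1-\{s\})C_T(a,\lfloor s\rfloor)+\{s\}C_T(a,\lfloor s\rfloor+1),\label{c1}\\
C_2&=\alpha\beta C_T(a,b)+\alpha(1-\beta)C_T(a,b+1)\nonumber\\
&\quad+(1-\alpha)\delta C_T(a+1,b)\nonumber\\
&\quad+(1-\alpha)(1-\delta)C_T(a+1,b+1).\label{c2}
\end{align}
If $\mathcal{C}=\min\{C_1,C_2\}$ is finite and $q$ is large enough, then there is a PRUW scheme with total cost $\mathcal{C}$ in which every database is full. This is exact when the capacities are rational and $L$ is a multiple of a suitable integer. In general it holds in the limit $L\to\infty$, with \eqref{cap} respected for every large $L$.
\end{theorem}

\begin{remark}
This is \cite[Thm.~1]{source} with its cases listed by rows and its implicit conventions written out. The condition $R\geq K+3$ says that the denominator in \eqref{CT} is positive. The field must have at least $R+K\lfloor(R-K-1)/2\rfloor$ elements for each code used, just as in \cite{source}, and $q\geq N^2$ always suffices.
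\end{remark}

\begin{remark}
We write $\lfloor\cdot\rfloor+1$ where \cite{source} has $\lceil\cdot\rceil$. This affects the costs only if $s$ or $k$ is an integer, where ceilings would make both weights in $C_1$ vanish or could cause a division by zero. For integer $k$ we have $\alpha=1$, so $\delta$ plays no role and $C_2=C_1$.
\end{remark}

\begin{remark}
The theorem asserts achievability only. We do not need, and do not reprove, the separate claim of \cite[Lem.~3]{source} that $\alpha,\beta,\delta$ minimize \eqref{c2} under the constraints considered there.
\end{remark}

\section{Proposed Scheme}

We first treat a piece of the model that is stored with a single code. We then cut the model into pieces and choose their codes. All noise variables below are uniform, mutually independent, and independent of the submodels, indices and updates.

\subsection{PRUW Scheme}

\begin{lemma}\label{single}
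Let $K\geq1$, $R\geq K+3$, $y=\lfloor(R-K-1)/2\rfloor$ and $q\geq R+yK$, and let $\ell$ be a multiple of $yK$. Any $R$ databases can support PRUW on $\ell$ parameters of every submodel, with $M\ell/K$ symbols stored in each of them and $\ell\,C_T(K,R)$ symbols communicated in total. We call this the $(K,R)$ code.
\end{lemma}

\begin{IEEEproof}
Choose distinct field elements: a point $v_n$ for each of the $R$ databases, and a grid of points $f_{j,i}$ with rows $1\leq j\leq y$ and columns $1\leq i\leq K$. Let $\lambda_{j,i}(X)$ be the polynomial of degree $K-1$ that is $1$ at $f_{j,i}$ and $0$ on the rest of row $j$. Let $\sigma_{j,i}(X)$ be the polynomial of degree $y-1$ that is $1$ at $f_{j,i}$ and $0$ on the rest of column $i$. Divide the parameters into subpackets. A subpacket consists of one vector $w_{j,i}\in\mathbb{F}_q^M$ per grid point, whose $m$th entry belongs to submodel $m$.

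\emph{Storage:} For each subpacket and each row $j$, database $n$ holds $F_j(v_n)$, where $F_j$ is a polynomial with coefficients in $\mathbb{F}_q^M$ such that
\begin{align}\label{inv}
\deg F_j\leq K+y,\qquad F_j(f_{j,i})=w_{j,i}\ \text{ for all } i.
\end{align}
This uses $yM$ symbols for $yKM$ parameters. Initially,
\begin{align}\label{init}
F_j=\sum_i\lambda_{j,i}w_{j,i}+Z_j\prod_i(X-f_{j,i}),
\end{align}
where $Z_j$ is a noise vector.

\emph{Reading phase:} Let $e_\theta\in\mathbb{F}_q^M$ be the $\theta$th unit vector. The user draws fresh noise vectors $\tilde Z_{j,i}$ and sends database $n$ the values at $v_n$ of
\begin{align}\label{query}
G_{j,i}=e_\theta+(X-f_{j,i})\tilde Z_{j,i}.
\end{align}
This one query serves all subpackets. For each column $i$, the database can now evaluate at $v_n$ the polynomial
\begin{align}
B_i=\sum_j\sigma_{j,i}\,G_{j,i}^{T}F_j.
\end{align}
Its degree is at most $(y-1)+1+(K+y)$. The user therefore recovers it from the answers of a fixed set of $R'=K+2y+1\leq R$ databases. The values $B_i(f_{j,i})=e_\theta^Tw_{j,i}$ are the desired parameters.

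\emph{Writing phase:} Let $\Delta_{j,i}$ be the update to $e_\theta^Tw_{j,i}$. For each column $i$, the user draws a fresh noise symbol $\hat Z_i$ and sends each of the $R$ databases its value of
\begin{align}\label{upd}
V_i=\sum_j\sigma_{j,i}\Delta_{j,i}+\hat Z_i\prod_j(X-f_{j,i}).
\end{align}
Each database, working at its own point $v_n$, makes the replacement
\begin{align}
F_j\ \leftarrow\ F_j+\sum_i\lambda_{j,i}V_i\,G_{j,i}.
\end{align}
The added polynomial has degree at most $(K-1)+y+1$ and equals $\Delta_{j,i}e_\theta$ at $f_{j,i}$. Hence \eqref{inv} holds for the updated model.

\emph{Privacy and security:} All that database $n$ ever receives are values at $v_n$ of \eqref{init}, \eqref{query} and \eqref{upd}. Each value has its own noise variable, whose coefficient is nonzero because $v_n$ is not on the grid. Given the submodels, indices and updates of all rounds, these values are thus jointly uniform. The entire history of the database is a function of them, so it is independent of the submodels, indices and updates. This implies \eqref{priv}--\eqref{sec}. Also, $S_n^{[t]}$ is $S_n^{[0]}$ plus a term independent of it, so it is uniform and its entropy equals its length. The same reasoning covers several pieces run side by side with independent noise.

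\emph{Cost:} A subpacket needs $KR'+KR$ symbols for $yK$ parameters of $W_\theta$. Since $R'=R$ for odd $R-K$ and $R'=R-1$ otherwise, the ratio $(R'+R)/y$ equals \eqref{CT}.
\end{IEEEproof}

\subsection{Storage Mechanism}

\subsubsection{Submodel partitioning}

In the next lemma, $\pi(K,R)$ is the share of codewords that use the $(K,R)$ code.

\begin{lemma}\label{wrap}
Let $\pi$ be a probability distribution on integer pairs $(K,R)$ with $1\leq K\leq R-3$, under which $R$ is confined to two consecutive values. Suppose that
\begin{align}\label{means}
\mathbb{E}[K]=\kappa\leq k,\qquad \mathbb{E}[R]=\kappa p.
\end{align}
Then, up to the rounding in Remark~\ref{round}, there is a PRUW scheme in which every database is full and the total cost is
\begin{align}\label{mix}
\sum_{K,R}\frac{K\pi(K,R)}{\kappa}\,C_T(K,R).
\end{align}
\end{lemma}

\begin{IEEEproof}
Cut $[0,\kappa p)$ into consecutive half-open intervals $J_1,\dotsc,J_N$ of lengths $\kappa\mu(1),\dotsc,\kappa\mu(N)$, and wrap them modulo $1$. The databases that cover a point $u\in[0,1)$ form the set
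\begin{align}
D(u)=\{n: J_n\text{ contains a point of }u+\mathbb{Z}\}.
\end{align}
Since $\kappa\mu(n)\leq1$, no interval covers a point twice. Hence database $n$ covers a set of length $\kappa\mu(n)$, and $|D(u)|$ is the number of points of $u+\mathbb{Z}$ in $[0,\kappa p)$. This number is $\lfloor\kappa p\rfloor+1$ for $u<\{\kappa p\}$ and $\lfloor\kappa p\rfloor$ otherwise.

A distribution on two consecutive integers is determined by its mean. So, for each $R$, the interval on which $|D(u)|=R$ has length $\sum_K\pi(K,R)$. Divide it into subintervals of lengths $\pi(K,R)$, labeled by $(K,R)$. Cut further at the wrapped endpoints of the $J_n$. This leaves finitely many cells, on each of which the label and the set $D(u)$ are constant.

To a cell of length $h$ with label $(K,R)$, assign $KhL/\kappa$ parameters of every submodel. Store them by Lemma~\ref{single} on the $R$ databases that cover the cell. The $(K,R)$ code then carries a fraction $K\pi(K,R)/\kappa$ of the model. These fractions sum to one, and the cost is \eqref{mix}.

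Whatever its label, the cell occupies $hML/\kappa$ symbols in each database that covers it. The cells covered by database $n$ have total length $\kappa\mu(n)$, so it stores exactly $\mu(n)ML$ symbols.
\end{IEEEproof}

\subsubsection{Submodel encoding}

It remains to choose $\pi$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
We write each of $C_1$ and $C_2$ in the form \eqref{mix}, with $\pi$ satisfying \eqref{means}. If the cost in question is finite, every pair of positive probability has $R\geq K+3$, and Lemma~\ref{wrap} applies.

For $C_1$, take $K=\kappa=a$, and let $R$ be $\lfloor s\rfloor+1$ with probability $\{s\}$ and $\lfloor s\rfloor$ otherwise.

For $C_2$, put probabilities $\pi_1,\pi_2,\pi_3,\pi_4$ on the pairs
\begin{align*}
(a,b),\quad(a,b+1),\quad(a+1,b),\quad(a+1,b+1).
\end{align*}
For $\kappa\in[a,k]$, let $x=\kappa-a\in[0,1)$ and $z=\kappa p-b$. Then \eqref{means} reads
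\begin{align}\label{marg}
\pi_3+\pi_4=x,\qquad\pi_2+\pi_4=z,
\end{align}
and \eqref{mix} is \eqref{c2} with
\begin{align}\label{abd}
\alpha=\frac{a(1-x)}{\kappa},\qquad\beta=\frac{\pi_1}{1-x},\qquad\delta=\frac{\pi_3}{x}.
\end{align}
(If $x=0$, then $\alpha=1$ and $\delta$ is immaterial.) We take $\kappa$ and $\pi$ from the last two columns of Table~\ref{tab}.

In cases 1, 2 and 4, $\kappa=k$, so $x=\{k\}$ and $z=\{r\}$. The condition of the case makes the listed $\pi$ nonnegative.

In case 3, $z-x$ equals $s-b\leq0$ at $\kappa=a$ and $\{r\}-\{k\}>0$ at $\kappa=k$. So $z=x$ for some $\kappa\in[a,k]$, namely $\kappa=\frac{b-a}{p-1}$.

In case 5, $z+x$ equals $s-b<1$ at $\kappa=a$ and $\{r\}+\{k\}\geq1$ at $\kappa=k$. So $z=1-x$ for some $\kappa\in[a,k]$, namely $\kappa=\frac{a+b+1}{p+1}$.

In every row, $\pi$ is therefore a probability vector satisfying \eqref{marg}, and \eqref{abd} gives the listed $\beta$ and $\delta$. Substituting $\kappa$ into $\alpha=a\left(\frac{a+1}{\kappa}-1\right)$ gives the listed $\alpha$.
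\end{IEEEproof}

\begin{remark}[Rounding]\label{round}
Like \cite{source}, we have treated the sizes of the pieces as real numbers. For rational capacities, all cell lengths in the proof of Theorem~\ref{thm} are rational. Every piece then consists of whole subpackets once $L$ is a multiple of a suitable integer, and the construction is exact.

For general capacities and large $L$, pad a piece of nominal size $\ell$ to $\lceil\ell\rceil$ parameters. Set aside $c$ of them, where $c\geq(K+1)^2$ is least such that $yK$ divides $\lceil\ell\rceil-c$. Store these $K+1$ at a time, padding the last group, as the values at $v_n$ of $Z+\sum_{i=1}^{K+1}w_iX^i$, where $w_i\in\mathbb{F}_q^M$ and $Z$ is noise. The user reads them by downloading all these values, and writes by uploading a fresh encoding of the increments. Each database again sees only uniform symbols. The space used per submodel is
\begin{align*}
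\frac{\lceil\ell\rceil-c}{K}+\left\lceil\frac{c}{K+1}\right\rceil\leq\frac{\ell+1}{K}+1-\frac{c}{K(K+1)}\leq\frac{\ell}{K},
\end{align*}
so \eqref{cap} holds. Since $c$ is bounded, each database is full up to $O(M)$ symbols, and the cost is $\mathcal{C}+O(M/L)$.
\end{remark}

To illustrate the construction, we take the example of \cite{source}, with five databases of capacity $0.37$ followed by seven of capacity $0.35$. Here $k=100/37$, $a=2$ and $b=11$. This is case 1, with $\pi=(11,0,3,23)/37$. Measure the circle in units of $1/37$. The first five databases cover all of it, and database $n\geq6$ misses only $[47-2n,49-2n)$. Label $[0,23)$, $[23,26)$ and $[26,37)$ with the codes $(3,12)$, $(3,11)$ and $(2,11)$. They carry fractions $0.69$, $0.09$ and $0.22$ of the model at costs $6$, $7$ and $5.5$, so $C_2=5.98$. (The value $5.99$ in \cite{source} comes from rounding $k$ to $2.7$.)

Lemma~\ref{wrap} also allows mixtures outside Theorem~\ref{thm}. If we relabel half of $[23,26)$ with $(2,11)$ and the other half with $(4,11)$, both means in \eqref{means} are unchanged, and the cost drops to $5.955$.

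\end{document}
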